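# Matching Squares the Sample Size: Estimating and Averaging Conditional Average Treatment Effects in Any Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We find the minimax rate for a finite-dimensional conditional average treatment effect when the number of covariates is arbitrary. The baseline is Hölder continuous, the errors are heteroskedastic, and the propensity score has no smoothness. For every log-concave reference law of the covariates, and up to constants free of the dimension, the rate is $n^{-1/2}$ plus the minimax error of learning the baseline from $n^2$ observations. It is attained by a criterion that matches treated and control units with signed weights. On the cube $[0,1]^p$, consistent or asymptotically optimal model averaging is possible if and only if $p=n^{o(1)}$. The same criterion with nonnegative matching weights fails once $p\gg\log n$.

**Keywords:** Heteroscedasticity; High dimension; Matching; Minimax rate; Model averaging; Treatment effects

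## 1. Introduction

Individual treatment effects are never observed, so estimators of the conditional average treatment effect (CATE) cannot be compared by ordinary cross validation. Rolling and Yang (2014) compared them on outcome differences of pairs matched within the cells of a partition. Rolling et al. (2019) used matched pairs to combine estimators. Shi et al. (2023) chose jackknife averaging weights in this way and obtained asymptotic optimality and consistency under heteroscedasticity. They let the number of covariates $p$ grow as a power of $n$. This raises a basic question. Once $p\ge\log n$, even the closest two of $n$ uniform points in $[0,1]^p$ are at distance of order $\sqrt p$, and continuity of the baseline says nothing about any observed pair. What can matching, or any other method, then achieve?

Minimax theory answers this question in fixed dimension. Robins et al. (2008, 2009) developed higher-order estimators and lower bounds for causal functionals. Gao and Han (2020) showed that keeping only well-matched pairs is minimax for the CATE up to logarithms. Kennedy et al. (2024) found pointwise rates, Hou and Li (2026) studied the role of design smoothness, and Liu and Neykov (2026) found global rates. The constants in these results depend on $p$. In growing dimension, Cytrynbaum (2026) studied the limits of balance in randomized designs. Bizeul and Klartag (2025) found the rate of Lipschitz *regression* for certain log-concave laws and ranges of $n$. Liu et al. (2026) avoided covariate distances by matching on a baseline estimate that is assumed to be uniformly accurate.

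In this paper we answer the question for all $n$, all $p$ and all log-concave reference laws. Estimating the effect from $n$ observations is as hard, in rate, as estimating the baseline from $n^2$ observations. In fixed dimension this recovers the known exponent. The general result needs different arguments, because there are no close pairs for the upper bound and no small cells for the lower bound. We match with a low-rank kernel that nearly commutes with multiplication by every Hölder function. We prove the lower bound by a transportation inequality.

Section 2 gives the framework, the criterion and the main results. Section 3 works out examples. All proofs are in the supplementary part at the end.

## 2. Methodology

### 2.1 Model Framework

We observe $n\ge2$ independent copies of $(X,T,Y)\in\mathbb R^p\times\{0,1\}\times\mathbb R$, where
$$Y=f_c(X)+T\Delta(X)+\varepsilon .$$
Under unconfounded assignment $\Delta$ is the CATE, and $f_t=f_c+\Delta$ is the mean outcome under treatment.

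Fix $B>1$, $\eta\in(0,1/2)$, $\beta\in(0,1]$ and a known probability measure $\mu$ with a log-concave density on $\mathbb R^p$. Examples are nondegenerate Gaussian laws and uniform laws on convex bodies. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L_2(\mu)$, and $|\cdot|$ for the Euclidean norm. Let
$$\mathcal F=\{f:\mathbb R^p\to[-1,1]:\ |f(x)-f(y)|\le|x-y|^\beta\text{ for all }x,y\}.$$

- **(C1)** The law $\nu$ of $X$ has an unknown density $g\le B$ with respect to $\mu$.
- **(C2)** $\eta\le P(T=1\mid X)\le1-\eta$.
- **(C3)** $f_c\in\mathcal F$.
- **(C4)** $E(\varepsilon\mid X,T)=0$ and $E(\varepsilon^2\mid X,T)\le1$.

The density, the propensity score and the conditional variance need only be measurable, and $g$ may vanish. We write $\|\cdot\|_\nu$ for the norm of $L_2(\nu)$.

The candidates $\hat\Delta^1,\dots,\hat\Delta^K$ are fitted on a separate sample, on which we condition. For $\mathbf w$ in the simplex $Q_K$, put $\hat\Delta(\mathbf w)=\sum_kw_k\hat\Delta^k$. Let $V$ be a linear space of functions of dimension at most $K$, let $V_1=\{\psi\in V:\|\psi\|\le1\}$, and let $\kappa\ge1$.

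- **(C5)** The candidates lie in $V_1$, and $\|\psi\|_{L_4(\mu)}\le\kappa\|\psi\|_{L_1(\nu)}$ for all $\psi\in V$. Either $\Delta\in V_1$ or $|\Delta|\le2$.

If $V$ consists of polynomials of degree at most $d$, the norm inequality follows from (C1) with $\kappa=\kappa(B,d)$; see (F4) below. In particular it covers linear candidate models with any number of covariates.

Our benchmark is ordinary regression. Given $m$ observations $Y_i=f(X_i)+N(0,1)$ with $X_i\sim\mu$, define
$$\rho_m=\inf_{\hat f}\ \sup_{f\in\mathcal F}\ E\|\hat f-f\|_{L_1(\mu)} .$$

### 2.2 Weights Choice Criterion

Let $L\succeq0$ be the self-adjoint operator on $L_2(\mu)$ associated with the form $\int|\nabla z|^2d\mu$, closed from the bounded Lipschitz functions. Take a bandwidth $h>0$ and a bounded function $U\ge0$ with $\int U\,d\mu\le1$. Put $\tau=\eta^2/(32\kappa^4B^{5/2})$. Fix a smooth compactly supported $\varphi$ such that $\varphi(s)=0$ for $s\le\tau$, $0\le\varphi(s)\le s$ on $[\tau,2\tau]$, and $\varphi(s)=s$ on $[2\tau,1]$. Define
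$$H=h^2L+U,\qquad G=(I+H)^{-1},\qquad W=\varphi(G).$$

The operator $G$ describes nonnegative matching at scale $h$, but that scale may be far finer than the sample permits. Its truncation $W$ is close to it in operator norm and can have small rank. The kernel $W(x,y)$ takes negative values in general. The function $U$ suppresses regions where matching is too costly.

Set $m=\lceil n^2/K^2\rceil$ and choose $(h,U)$ to minimize
$$h^{2\beta}+\operatorname{rank}(W)/m \tag{1}$$
within a factor of two. This choice does not involve the data. Let $\Psi$ be the vector of an $L_2(\mu)$-orthonormal basis of $V$, and let $D=\{x:|\Psi(x)|^2\le K/\tau\}$. The *signed matching* criterion and weights are
$$\mathrm{CV}(\psi)=\frac1{n(n-1)}\sum_{i\ne j}T_i(1-T_j)\,1_D(X_i)\,W(X_i,X_j)\,\{Y_i-Y_j-\psi(X_i)\}^2, \tag{2}$$
$$\hat{\mathbf w}\in\arg\min_{\mathbf w\in Q_K}\mathrm{CV}\{\hat\Delta(\mathbf w)\}.$$

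No baseline, propensity score, density or variance is estimated. Signed kernels appear in higher-order kernel matching (Heckman et al. 1998), and U-statistics whose kernels have rank above $n$ are central to Robins et al. (2008). The construction above is designed to make bias and variance bounds independent of $p$.

### 2.3 Asymptotic Properties

The bounds below hold for every $n$. Their constants do not depend on $n$, $p$, $\mu$, $\beta$ or $K$.

**Theorem 1 (Squaring of the sample size).** *Let $V$ be a $K$-dimensional space of polynomials of degree at most $d$ that contains the constants. Let*
$$\mathcal R_n=\inf_{\hat\Delta}\ \sup\ \big(E\|\hat\Delta-\Delta\|_\nu^2\big)^{1/2},$$
*where the supremum is over all laws satisfying (C1)–(C4) with $\Delta\in V_1$. Then*
$$c\,\big(n^{-1/2}+\rho_{n^2}\big)\ \le\ \mathcal R_n\ \le\ CK\,\big(n^{-1/2}+\rho_{n^2}\big),$$
*with $c=c(B,\eta)>0$ and $C=C(B,\eta,d)$. The upper bound is attained by minimizing (2) over $V_1$.*

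For fixed $K$, including a constant effect, this determines the rate with no logarithmic gap. Along any sequence of dimensions and reference laws, consistency is possible if and only if $\rho_{n^2}\to0$. Root-$n$ estimation is possible if and only if $\rho_m=O(m^{-1/4})$ at $m=n^2$. We do not claim that the factor $K$ is sharp.

Some condition on $\mu$ is necessary. Suppose $B=2$ and $\mu$ puts mass $0.99$ on a tiny ball and $0.01$ on a huge one. A constant effect can be estimated at rate $n^{-1/2}$ from the tiny ball, while $\rho_{n^2}$ stays of order one.

Next we allow every candidate to be misspecified. Put
$$\operatorname{err}(\psi)=\min\{\sqrt K\|\psi-\Delta\|_\nu,\ \|\psi-\Delta\|_{L_4(\nu)}\}.$$

**Theorem 2 (Oracle inequality).** *Under (C1)–(C5), with $m=\lceil n^2/K^2\rceil$ and $C=C(B,\eta,\kappa)$,*
$$E\|\hat\Delta(\hat{\mathbf w})-\Delta\|_\nu^2\le C\Big[\inf_{\mathbf w\in Q_K}\operatorname{err}\{\hat\Delta(\mathbf w)\}^2+\frac{K^2}{n}+\rho_m^2\Big].$$

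Now let a nonempty proper subset $\mathcal S$ of the candidates come from correct models. Put $\hat w_\Delta=\sum_{k\in\mathcal S}\hat w_k$ and $e_{\mathcal S}=\max_{k\in\mathcal S}\operatorname{err}(\hat\Delta^k)$. Let $\zeta$ be the $L_2(\nu)$ distance from $\Delta$ to the convex hull of the other candidates.

**Theorem 3 (Consistency of weights).**

*(a) Under (C1)–(C5), $E(1-\hat w_\Delta)^2\le C(e_{\mathcal S}^2+K^2/n+\rho_m^2)/\zeta^2$.*

*(b) Let the candidates be the constants $0$ and $\theta$, where $0<\theta\le c(n^{-1/2}+\rho_{n^2})$. For every rule of choosing weights, there is a law satisfying (C1)–(C4) under which one candidate equals $\Delta$ and the other has expected weight at least $1/4$.*

Thus, for fixed $K$ and accurately fitted correct models, $n^{-1/2}+\rho_{n^2}$ is also the exact order of separation beyond which the weights find the correct models.

## 3. Examples

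**Theorem 4 (Cube and Gaussian covariates).** *Let $\mu$ be uniform on $[0,1]^p$. Up to absolute constants,*
$$\rho_{n^2}\asymp\begin{cases}p^{-\beta/2}\,n^{-2\beta/(p+2\beta)},&p\le2\log n,\\[4pt] \min\Big\{1,\dfrac{\log(ep/\log n)}{\log n}\Big\}^{\beta/2},&p\ge2\log n.\end{cases}$$
*The lower bounds of Theorems 1 and 3 hold with $\nu=\mu$. The upper bounds hold with $U=0$ and a suitable $h$, for which*
$$W(x,y)=\sum_{k\in\mathbb N_0^p}\varphi\Big(\frac1{1+\pi^2h^2|k|^2}\Big)\phi_k(x)\phi_k(y),$$
*where $(\phi_k)$ is the orthonormal cosine basis. The formula for $p\ge2\log n$ also holds for $\mu=N(0,I_p)$.*

At $p=2\log n$ the error is therefore of order $(\log n)^{-\beta/2}$, although all pairwise distances diverge.

Let $\mathcal L(\mathbf w)=\|\hat\Delta(\mathbf w)-\Delta\|_\nu^2$. The three properties studied by Shi et al. (2023) have a common dimension threshold.

**Corollary 1 (Dimension threshold).** *Let $\mu$ be uniform on $[0,1]^{p}$ with $p=p_n$. Fix $\beta$, $d$ and $K\ge2$. Consider laws satisfying (C1)–(C4) and polynomial candidates of degree at most $d$ and norm at most one. The following are equivalent.*

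1. *$\log p=o(\log n)$.*
2. *(Consistency of the estimator.) $\mathcal R_n\to0$.*
3. *(Consistency of weights.) For every $\zeta_0>0$, some rule has $\hat w_\Delta\to1$ in probability, uniformly over the cases with $e_{\mathcal S}=0$ and $\zeta\ge\zeta_0$.*
4. *(Asymptotic optimality.) For every $\zeta_0>0$, some rule has $\mathcal L(\hat{\mathbf w})/\inf_{\mathbf w}\mathcal L(\mathbf w)\to1$ in probability, uniformly over the cases with $f_t\in\mathcal F$ and $\inf_{\mathbf w}\mathcal L(\mathbf w)\ge\zeta_0$.*

Signed matching gives 2 and 3. For 4, which requires leading constant one, we use a series pilot estimator. Uniform guarantees with $p$ a power of $n$ must rest on assumptions beyond (C1)–(C4).

Matching with nonnegative weights stops far below this threshold.

**Proposition 1 (Nonnegative matching).** *Let $X$ be uniform on $[0,1]^p$ with $p/\log n\to\infty$. Let $T$ be an independent fair coin, and let $\Delta=0$ and $\varepsilon=0$. Replace the pair weights in (2) by any nonnegative weights on treated–control pairs that sum to one and depend only on $(X_i,T_i)_{i\le n}$. Then for some coordinate $l$, with $f_c(x)=x_l-\frac12$ and candidates $0$ and $x_l-\frac12$, the wrong candidate has expected weight at least $1/6-o(1)$.*

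## Supplementary: Proofs

### S.1 Preliminaries

For $f\in\mathcal F$ and $r>0$, put $f_r(x)=\inf_y\{f(y)+r^{\beta-1}|x-y|\}$. Since $s^\beta\le r^\beta+r^{\beta-1}s$ for $s\ge0$,
$$\operatorname{Lip}(f_r)\le r^{\beta-1},\qquad |f-f_r|\le r^\beta. \tag{3}$$

Let $S_r=e^{-r^2L}$, a self-adjoint Markov operator, and let $J_r(z)=\langle z,(I-S_r)z\rangle$. By the spectral theorem,
$$\|z-S_rz\|^2\le J_r(z)\le\min\Big\{\|z\|^2,\ r^2\!\int|\nabla z|^2d\mu\Big\}. \tag{4}$$
Also $J_r(z)=\frac12E\{z(X)-z(X')\}^2$, where $X\sim\mu$ and $X'$ is one step of $S_r$ from $X$. Hence composing $z$ with a 1-Lipschitz function does not increase $J_r$. Since $J_r^{1/2}$ is a seminorm, (3) and (4) give $J_r(f)\le4r^{2\beta}$ for $f\in\mathcal F$.

We use four known facts.

**(F1)** For log-concave $\mu$ and $|z|\le1$, the function $S_rz$ has a $1/r$-Lipschitz version on the support of $\mu$ (Bakry and Ledoux 1996; for nonsmooth densities, Ambrosio et al. 2014). We extend it to $\mathbb R^p$ by projecting onto the support. Then $|S_rz|\le1$ and
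$$|S_rz(x)-S_rz(y)|\le\min\{2,|x-y|/r\}\le2r^{-\beta}|x-y|^\beta.$$

**(F2)** Consider a family of convex lower semicontinuous functions on a compact convex set. If each finite convex combination is at most $t$ somewhere, then all members are at most $t$ at a common point (Fan 1953).

**(F3)** Let $\gamma$ be a standard Gaussian vector, $\mathcal D$ any data, and $\Phi$ an $\ell$-Lipschitz map into a Hilbert space. Then
$$E\|E\{\Phi(\gamma)\mid\mathcal D\}-E\Phi(\gamma)\|^2\le2\ell^2\,\mathrm I(\gamma;\mathcal D),$$
where $\mathrm I$ is mutual information. This follows by applying Talagrand's (1996) inequality $\mathcal W_2^2\le2\,\mathrm{KL}$ to the posterior of $\gamma$ and averaging.

**(F4)** A nonzero polynomial $\psi$ of degree at most $d$, where $d\ge1$, satisfies $\|\psi\|_{L_4(\mu)}\le C^d\|\psi\|$ and $\mu(|\psi|\le t\|\psi\|)\le Cd\,t^{1/d}$, with $C$ absolute (Carbery and Wright 2001). Choose $t$ with $BCd\,t^{1/d}=1/2$. Then $\|\psi\|_{L_1(\nu)}\ge t\|\psi\|/2$, which gives the norm inequality in (C5).

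### S.2 A common measure of complexity

For $m\ge1$, let $\mathcal V_m$ consist of the finite vectors of measurable functions $v=(v_l)$ such that
$$|v|\le1,\qquad \int vv^\top d\mu\preceq I/m,\qquad \sum_lJ_r(v_l)\le4r^{2\beta}\ \text{ for all }r>0.$$
Define
$$\omega_m=\sup_{v\in\mathcal V_m}\int|v|\,d\mu\in[m^{-1/2},1].$$
We show that this quantity governs both regression and effect estimation. We identify Hilbert–Schmidt operators on $L_2(\mu)$ with their kernels. The set $\mathcal A=\{A:0\preceq A\preceq I,\ \|A\|_{HS}^2\le m\}$ is convex and weakly compact.

**Lemma 1.** *(a) $\rho_m\le\sqrt2\,\omega_m$.*

*(b) For each $b\in(0,1]$ there is $A\in\mathcal A$ such that $\|f-Af\|^2+\|A\|_{HS}^2/m\le b\,\omega_m$ for all $f\in\mathcal F$ with $|f|\le b$.*

*Proof.* Put $r_{f,A}(x)=(f-Af)^2(x)+\|A(x,\cdot)\|^2/m$. Take finitely many $f_l\in\mathcal F$ bounded by $b$, and probabilities $a_l$. Define
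$$F=(\sqrt{a_l}f_l)_l,\qquad\Gamma=\int FF^\top d\mu,\qquad v=(I+m\Gamma)^{-1/2}F,\qquad A(x,y)=m\,v(x)^\top v(y).$$
The matrix $(I+m\Gamma)^{-1/2}$ is a contraction, and $\int vv^\top d\mu=\Gamma(I+m\Gamma)^{-1}\preceq I/m$. Thus $v\in\mathcal V_m$, $|v|\le b$ and $0\preceq A\preceq I$. Applying $A$ to each coordinate gives $F-AF=(I+m\Gamma)^{-1}F$. Therefore
$$\sum_la_lr_{f_l,A}=F^\top(I+m\Gamma)^{-2}F+mF^\top\Gamma(I+m\Gamma)^{-2}F=|v|^2. \tag{5}$$
Integrating shows that $A\in\mathcal A$. Since $\int|v|^2d\mu\le b\,\omega_m$, (F2) gives (b).

For (a), take $b=1$. The maps $A\mapsto\int r_{f,A}^{1/2}d\mu$ are convex and norm continuous, hence weakly lower semicontinuous. By (5), Jensen's inequality and (F2), some $A$ makes all of them at most $\omega_m$. The estimator $\hat f(x)=m^{-1}\sum_iA(x,X_i)Y_i$ has mean squared error at most $2r_{f,A}(x)$ at $x$. This proves (a). ∎

### S.3 The matching kernel

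Write $[f,W]z=fWz-W(fz)$. This commutator is the matching bias.

**Lemma 2.** *For every $(h,U)$ as in Section 2.2:*

*(a) $0\preceq W\preceq I$ and $\|W-G\|_{op}\le2\tau$.*

*(b) $G$ preserves positivity, and $\langle\psi^2z,Gz\rangle\ge\frac12(\int|\psi|z\,d\mu)^2$ for bounded $\psi$ and $0\le z\in L_2(\mu)$.*

*(c) $\|[f,W]\|_{op}\le C_\tau h^\beta$ for all $f\in\mathcal F$.*

*Proof.* Part (a) is the spectral theorem.

Let $\mathcal Q(z,z')=\int\{(1+U)zz'+h^2\nabla z\cdot\nabla z'\}d\mu$, so that $\mathcal Q(Gz,z')=\langle z,z'\rangle$. This is a Dirichlet form, so $G$ preserves positivity. By Cauchy–Schwarz,
$$\langle z,1\rangle^2=\mathcal Q(Gz,1)^2\le\langle z,Gz\rangle\,\mathcal Q(1,1)\le2\langle z,Gz\rangle. \tag{6}$$
If $|\psi|$ takes the value $c_l$ on the cell $E_l$ of a finite partition, then
$$\langle\psi^2z,Gz\rangle-\langle|\psi|z,G(|\psi|z)\rangle=\tfrac12\sum_{l,l'}(c_l-c_{l'})^2\langle z1_{E_l},G(z1_{E_{l'}})\rangle\ge0.$$
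Uniform approximation extends the inequality to bounded $\psi$. Applying (6) to $|\psi|z$ gives (b).

For (c), first let $f$ be bounded and Lipschitz. Put $y=Gz$ and $y'=Gz'$. Then
$$\langle z',[f,G]z\rangle=\mathcal Q(y',fy)-\mathcal Q(fy',y)=h^2\int(y\nabla y'-y'\nabla y)\cdot\nabla f\,d\mu.$$
We have $\|y\|^2+h^2\|\nabla y\|^2\le\langle z,Gz\rangle\le\|z\|^2$, and likewise for $y'$. Cauchy–Schwarz gives $\|[f,G]\|_{op}\le h\operatorname{Lip}(f)$. For $f\in\mathcal F$, (3) with $r=h$ then gives $\|[f,G]\|_{op}\le3h^\beta$.

Duhamel's formula gives $\|[f,e^{isG}]\|_{op}\le|s|\,\|[f,G]\|_{op}$. Since $W=\int\hat\varphi(s)e^{isG}ds$, part (c) holds with $C_\tau=3\int|s\hat\varphi(s)|ds$. ∎

The next lemma turns a regression smoother into a matching kernel of small rank. Its first step is the Gaussian proof of the little Grothendieck inequality (see Pisier 2012).

**Lemma 3.** *If $\omega_m\le\tau_0:=\tau/36$, the infimum of (1) is at most $C_\tau\omega_m^2$.*

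*Proof.* Put $b=\omega_m/\tau_0$ and define $r$ by $r^\beta=2b$. Take $A$ from Lemma 1(b) and let $\Lambda=(I-A)S_r$. If $|z|\le1$, then by (F1) the function $bS_rz$ belongs to $\mathcal F$ and is bounded by $b$. Hence
$$\|\Lambda z\|^2\le\tau_0\|z\|_\infty^2,\qquad\|\Lambda\|_{op}\le1,\qquad\|A\|_{HS}^2\le m\omega_m^2/\tau_0.$$

*Step 1.* We find $U$ with $0\le U\le1/\tau_0$ and $\int U\,d\mu\le1$ such that
$$\|\Lambda z\|^2\le6\tau_0\int Uz^2d\mu\quad\text{for all }z\in L_2(\mu). \tag{7}$$
These constraints define a weak-* compact convex set of functions $U$. By (F2) and homogeneity, it suffices to find, for each finite family $(z_l)$, one $U$ satisfying (7) summed over the family.

Let $z_*=(\sum_lz_l^2)^{1/2}$. Choose a set $E_0$ of measure $\tau_0$ on which $z_*$ takes its largest values. Put $U=1_{E_0}/\tau_0$ and $q=\int Uz_*^2d\mu$. Then $z_*^2\le q$ off $E_0$, and
$$\sum_l\|\Lambda(z_l1_{E_0})\|^2\le\int_{E_0}z_*^2d\mu=\tau_0q.$$
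For independent standard normal $\gamma_l$, set $Z=1_{E_0^c}\,z_*\operatorname{sign}(\sum_l\gamma_lz_l)$. Then $Z^2\le q$ and $E(\gamma_lZ)=\sqrt{2/\pi}\,z_l1_{E_0^c}$. Bessel's inequality gives
$$\sum_l\|\Lambda(z_l1_{E_0^c})\|^2\le\tfrac\pi2E\|\Lambda Z\|^2\le\tfrac\pi2\tau_0q.$$
Thus $\sum_l\|\Lambda z_l\|^2\le(2+\pi)\tau_0q\le6\tau_0q$, as required.

*Step 2.* Take $U$ from (7) and $h=r/\sqrt{\tau_0}$, so that $h^\beta\le2\tau_0^{-3/2}\omega_m$. The range of $W$ lies in the spectral subspace of $H$ for $[0,1/\tau]$. For $z$ in that subspace, write $z=(z-S_rz)+\Lambda z+AS_rz$. By (4) and (7),
$$\|z\|^2\le18\tau_0\langle z,Hz\rangle+3\|AS_rz\|^2\le\tfrac12\|z\|^2+3\|AS_rz\|^2.$$
Summing over an orthonormal system gives $\operatorname{rank}(W)\le6\|A\|_{HS}^2\le6m\omega_m^2/\tau_0$. ∎

### S.4 A least favorable baseline

We first spread a small set over most of the space. The argument is McCann's (1997) displacement interpolation.

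**Lemma 4.** *Let $\mu(E_1)=q_1>0$ and $\lambda\in(0,1]$. There are a probability measure $\nu\le q_1^{-\lambda}\mu$ and a $1/\lambda$-Lipschitz map $\Theta:\mathbb R^p\to\mathbb R^p$ that sends $\nu$ to $\mu(\cdot\mid E_1)$.*

*Proof.* Let $\Phi$ be the Brenier map from $\mu(\cdot\mid E_1)$ to $\mu$. Put $\Phi_\lambda(x)=\lambda x+(1-\lambda)\Phi(x)$, and let $\nu$ be the image of $\mu(\cdot\mid E_1)$ under $\Phi_\lambda$. Monotonicity of $\Phi$ gives $|\Phi_\lambda(x)-\Phi_\lambda(y)|\ge\lambda|x-y|$. By Kirszbraun's theorem, $\Phi_\lambda^{-1}$ extends to the required $\Theta$.

The measure $\nu$ is absolutely continuous, and the change of variables formula holds almost everywhere for both $\Phi$ and $\Phi_\lambda$ (McCann 1997). Let $\varrho$ and $\varrho_\nu$ be the Lebesgue densities of $\mu$ and $\nu$. The derivative $\Phi'$ is positive semidefinite, so $\det\Phi_\lambda'\ge(\det\Phi')^{1-\lambda}$. Also $\det\Phi'(x)=\varrho(x)/\{q_1\varrho(\Phi(x))\}$. Hence, for almost every $x\in E_1$,
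$$\varrho_\nu(\Phi_\lambda(x))=\frac{\varrho(x)}{q_1\det\Phi_\lambda'(x)}\le q_1^{-\lambda}\varrho(x)^\lambda\varrho(\Phi(x))^{1-\lambda}\le q_1^{-\lambda}\varrho(\Phi_\lambda(x)).$$
The last step is log-concavity. ∎

The next proof truncates a random function and then applies the heat semigroup. Bizeul and Klartag (2025) use this device for entropy bounds.

**Lemma 5.** *For $B>1$ and $m\ge1$ there are a probability measure $\nu\le B\mu$ and functions $\xi_\gamma:\mathbb R^p\to[-1,1]$, indexed by a standard Gaussian vector $\gamma$, such that:*

*(a) $\xi_{-\gamma}=-\xi_\gamma$ and $|\xi_\gamma(x)-\xi_\gamma(y)|\le C_B\,\omega_m^{-1}|x-y|^\beta$;*

*(b) $\sigma^2(x):=E\xi_\gamma(x)^2\ge1/16$ for $\nu$-almost every $x$;*

*(c) $\gamma\mapsto\xi_\gamma\in L_2(\nu)$ is $\ell$-Lipschitz, with $\ell^2\le C/(m\omega_m^2)$.*

*Proof.* Let $\delta=\omega_m/4$ and take $v\in\mathcal V_m$ with $\int|v|d\mu\ge2\delta$. There is $a\ge1$ such that $E_0=\{|v|\ge a\delta\}$ has measure $q\ge a^{-3/2}/4$. Otherwise we would have $\int|v|d\mu\le\delta+\frac\delta4\int_1^\infty a^{-3/2}da<2\delta$.

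Let $z_\gamma$ be $\gamma^\top v/(a\delta)$ clipped to $[-1,1]$. For $x\in E_0$ we have $Ez_\gamma(x)^2\ge P(|N(0,1)|\ge1)>1/4$. Define $r$ by
$$r^\beta=\sqrt q\,a\delta/16\ \ge\ a^{1/4}\delta/32,$$
and put $\bar z_\gamma=S_rz_\gamma$, in the version given by (F1). This is odd in $\gamma$ and jointly continuous in $(\gamma,x)$. Clipping does not increase $J_r$, so
$$E\|z_\gamma-\bar z_\gamma\|^2\le(a\delta)^{-2}\sum_lJ_r(v_l)\le q/64.$$
By Markov's inequality, $E(z_\gamma-\bar z_\gamma)^2(x)\le1/16$ on a set $E_1\subset E_0$ of measure $q_1\ge q/2$. On $E_1$ we have $E\bar z_\gamma(x)^2\ge(1/2-1/4)^2=1/16$. Since $qa^2\ge1/4$,
$$\frac1{q_1}\int_{E_1}(\bar z_\gamma-\bar z_{\gamma'})^2d\mu\le\frac{2|\gamma-\gamma'|^2}{q\,m\,a^2\delta^2}\le\frac{8|\gamma-\gamma'|^2}{m\delta^2}.$$

Apply Lemma 4 with $\lambda=\min\{1,\log B/\log(8a^{3/2})\}$, so that $q_1^{-\lambda}\le B$. Set $\xi_\gamma=\bar z_\gamma\circ\Theta$. Parts (b) and (c) follow because $\Theta$ sends $\nu$ to $\mu(\cdot\mid E_1)$. The Hölder constant of $\xi_\gamma$ is at most $2r^{-\beta}/\lambda\le64/(\lambda a^{1/4}\delta)$. Since $\lambda a^{1/4}\ge c_B>0$ for all $a\ge1$, part (a) follows. ∎

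**Lemma 6.** *$\rho_m\asymp\omega_m$, with absolute constants.*

*Proof.* Lemma 1 gives one direction. For the other, take $B=2$ in Lemma 5 and use the prior $f=t\xi_\gamma$ with $t=c\,\omega_m$. For small $c$, every such $f$ belongs to $\mathcal F$.

The regression data satisfy $\mathrm I(\gamma;\mathcal D)\le mt^2/2$. By (F3), $E\|E(\xi_\gamma\mid\mathcal D)\|_\nu^2\le\ell^2mt^2\le1/32$ for small $c$. Since $E\|\xi_\gamma\|_\nu^2\ge1/16$, every estimator has $E\|\hat f-f\|_\nu^2\ge t^2/32$.

We may clip $\hat f$ to $[-t,t]$, and then $|\hat f-f|\ge(\hat f-f)^2/(2t)$. As $\mu\ge\nu/2$, we get $\rho_m\ge t/128$. ∎

As in Robins et al. (2009), we now hide an effect in correlated perturbations of the baseline and the propensity score. The chain rule and (F3) replace their decomposition into independent cells.

**Lemma 7.** *There is $c=c(B,\eta)>0$ such that, for $0<\theta\le c(n^{-1/2}+\omega_{n^2})$, there are two priors on laws satisfying (C1)–(C4) with the following properties. All the laws share one $\nu$ and have $2f_c\in\mathcal F$. The effect is $\Delta\equiv0$ under the first prior and $\Delta\equiv\theta$ under the second. The two marginal laws of the sample are within total variation $1/2$.*

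*Proof.* Suppose first that $\omega_{n^2}\le n^{-1/2}$. Take $\nu=\mu$, $f_c=0$, a fair coin and standard normal errors. The Kullback–Leibler divergence is $n\theta^2/4$, and Pinsker's inequality applies.

Otherwise $\theta\le2c\,\omega_{n^2}$. Take $\nu$ and $\xi_\gamma$ from Lemma 5 with $m=n^2$. Put $\tilde T=2T-1$, $\alpha=(1-2\eta)/32$ and $t=\theta/(2\alpha)$. Under both priors, draw $\gamma$ once and let
$$X\sim\nu,\qquad E(\tilde T\mid X,\gamma)=\alpha\,\xi_\gamma(X)/\sigma^2(X).$$
Since $\alpha/\sigma^2\le(1-2\eta)/2$, condition (C2) holds. Let $Y\in\{-1,1\}$, with
$$E(Y\mid X,T,\gamma)=t\xi_\gamma(X)\ \text{ under the first prior},\qquad E(Y\mid X,T,\gamma)=t\alpha\tilde T\ \text{ under the second}.$$
The effects are $0$ and $\theta$. For small $c$ we have $t\le1/2$ and $2f_c\in\mathcal F$, and (C4) holds.

The law of $(X_i,T_i)_{i\le n}$ is the same under both priors. Let $\mathcal D_i$ consist of $(X_j,T_j)_{j\ne i}$ and $(Y_j)_{j<i}$. For variables in $\{-1,1\}$ with means $s$ and $s'$, the divergence is at most $(s-s')^2/(1-s'^2)$. The chain rule therefore gives
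$$\mathrm{KL}\le2t^2\sum_{i=1}^nE\big[E\{\xi_\gamma(X_i)\mid\mathcal D_i,X_i,T_i\}-\alpha\tilde T_i\big]^2, \tag{8}$$
with all expectations under the first prior.

Put $M_1(x)=E\{\xi_\gamma(x)\mid\mathcal D_i\}$ and $M_2(x)=E\{\xi_\gamma(x)^2\mid\mathcal D_i\}$. The point $X_i$ is independent of $(\gamma,\mathcal D_i)$. By Bayes' formula, with all functions evaluated at $X_i$, the bracket in (8) equals
$$\frac{M_1+\alpha\tilde T_iM_2/\sigma^2}{1+\alpha\tilde T_iM_1/\sigma^2}-\alpha\tilde T_i=\frac{(1-\alpha^2/\sigma^2)M_1+\alpha\tilde T_i(M_2-\sigma^2)/\sigma^2}{1+\alpha\tilde T_iM_1/\sigma^2}.$$
The denominator is at least $1/2$, so the absolute value is at most $2|M_1|+|M_2-\sigma^2|$.

The covariates in $\mathcal D_i$ are independent of $\gamma$, and the rest of $\mathcal D_i$ consists of at most $2n$ bits. Hence $\mathrm I(\gamma;\mathcal D_i)\le2n$. Apply (F3) to $\xi_\gamma$, which has mean zero, and to $\xi_\gamma^2$, which has mean $\sigma^2$ and is $2\ell$-Lipschitz. This gives
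$$E\|M_1\|_\nu^2\le4n\ell^2,\qquad E\|M_2-\sigma^2\|_\nu^2\le16n\ell^2.$$
Thus $\mathrm{KL}\le128\,t^2n^2\ell^2\le Ct^2/\omega_{n^2}^2\le1/2$ for small $c$. Pinsker's inequality completes the proof. ∎

### S.5 Proofs of Theorems 1–3

**Proof of Theorem 2.** We treat a minimizer $\hat\psi$ of (2) over any compact subset of $V_1$, and compare it with any $\psi^*$ in that subset. If $K>n$ or $\omega_m>\tau/36$, the bound follows from $\|\hat\psi-\psi^*\|\le2$ and Lemma 6. Otherwise $m\le2n^2/K^2$, and Lemma 3 gives
$$h^{2\beta}+K^2N/n^2\le C\omega_m^2,\qquad N=\operatorname{rank}(W). \tag{9}$$

Write $\hat\psi-\psi^*=\mathbf a^\top\Psi$. Define $\hat M$ and $\hat{\mathbf s}$ by replacing the squared residual in (2) with $\Psi(X_i)\Psi(X_i)^\top$ and with $\Psi(X_i)\{Y_i-Y_j-\psi^*(X_i)\}$, respectively. The inequality $\mathrm{CV}(\hat\psi)\le\mathrm{CV}(\psi^*)$ reads
$$\mathbf a^\top\hat M\mathbf a\le2\,\mathbf a^\top\hat{\mathbf s}. \tag{10}$$
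Let $g_t(x)=g(x)P(T=1\mid X=x)$ and $g_c=g-g_t$. Both lie between $\eta g$ and $g$, and $\|g\|^2\le B$. The means of $\hat M$ and $\hat{\mathbf s}$ are
$$M=\int_D\Psi\Psi^\top g_t\,Wg_c\,d\mu,\qquad\mathbf s=\int_D\Psi\,g_t\big\{(\Delta-\psi^*)Wg_c+[f_c,W]g_c\big\}d\mu.$$

*Curvature.* Let $\psi\in V$ with $\|\psi\|=1$. By (C5), $\|\psi\|_{L_1(\nu)}\ge1/\kappa$ and $\|\psi\|_{L_4(\mu)}^2\le\kappa^2B$. Since $\mu(D^c)\le\tau$,
$$\int_D|\psi|g\,d\mu\ge\frac1\kappa-B\sqrt\tau\ge\frac1{2\kappa}.$$
Apply Lemma 2(b) to $\psi1_D$ and $z=g1_D$, and then use Lemma 2(a). We obtain
$$\int_D\psi^2g_t\,Wg_c\,d\mu\ge\frac{\eta^2}{8\kappa^2}-2\tau\kappa^2B^{5/2}=\frac{\eta^2}{16\kappa^2}=:2c_0.$$
Thus $M\succeq2c_0I$, although the weights are signed.

*Bias.* For the same $\psi$, we have $\psi^2\le K/\tau$ on $D$. This bound and the $L_4$ bound give $\|1_D\psi(\Delta-\psi^*)g_t\|\le C\operatorname{err}(\psi^*)$. By Cauchy–Schwarz and Lemma 2(c),
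$$|\mathbf s|\le C\{\operatorname{err}(\psi^*)+h^\beta\}.$$

*Variance.* Write $O=(X,T,Y)$. Each of $\hat M$ and $\hat{\mathbf s}$ is a sum of at most two U-statistics with kernels $a_1(O_1)W(X_1,X_2)a_2(O_2)$. Here $a_2$ is scalar with $E(a_2^2\mid X)\le2$. Also $E(|a_1|^2\mid X)\le CK^2$, using the Frobenius norm for matrices, because $|\Psi|$, $|\psi^*|$ and $|\Delta|$ are at most $C\sqrt K$ on $D$.

Such a kernel has second moment at most $CK^2\|W\|_{HS}^2\le CK^2N$. Its conditional mean given either argument has second moment at most $CK^2$, because $\|W\|_{op}\le1$ and $g\le B$. Hoeffding's decomposition and (9) give
$$E\|\hat M-M\|_F^2+E|\hat{\mathbf s}-\mathbf s|^2\le CK^2\Big(\frac1n+\frac N{n^2}\Big)\le C\Big(\frac{K^2}n+\omega_m^2\Big).$$

*Conclusion.* If $\|\hat M-M\|_F\le c_0$, then (10) gives $|\mathbf a|\le2|\hat{\mathbf s}|/c_0$. On the complementary event use $|\mathbf a|\le2$ and Chebyshev's inequality. Therefore
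$$E|\mathbf a|^2\le C\{\operatorname{err}(\psi^*)^2+K^2/n+\omega_m^2\}.$$
Finally, $\|\hat\psi-\Delta\|_\nu\le\sqrt B|\mathbf a|+\operatorname{err}(\psi^*)$, and $\omega_m\asymp\rho_m$ by Lemma 6. ∎

**Proof of Theorem 1.** Condition (C5) holds by (F4). Apply the preceding proof to the set $V_1$ with $\psi^*=\Delta$. If $v\in\mathcal V_m$, then $v/K\in\mathcal V_{n^2}$, so $\omega_m\le K\omega_{n^2}$. With Lemma 6 this gives the upper bound.

For the lower bound, use Lemmas 6 and 7 with $\theta=c(n^{-1/2}+\rho_{n^2})\le1$. Every estimator satisfies $\|\hat\Delta\|_\nu+\|\hat\Delta-\theta\|_\nu\ge\theta$. Its expected error is therefore at least $\theta/4$ under one of the two priors. ∎

**Proof of Theorem 3.** The triangle inequality gives $(1-\hat w_\Delta)\zeta\le\|\hat\Delta(\hat{\mathbf w})-\Delta\|_\nu+e_{\mathcal S}$. So (a) follows from Theorem 2. Under the two priors of Lemma 7, the expected weights on the wrong candidate sum to at least $1/2$. This gives (b). ∎

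### S.6 Proofs for Section 3

**Proof of Theorem 4.** On the cube, $L\phi_k=\pi^2|k|^2\phi_k$. Let
$$N(R)=\#\{k\in\mathbb N_0^p:|k|\le R\},\qquad R_m=\min\{R:R^{2\beta}N(R)\ge m\}\ge1.$$

*Step 1: $\omega_m\asymp R_m^{-\beta}$.* Let $v\in\mathcal V_m$. Each frequency contributes at most $1/m$ to $\int|v|^2d\mu$. The frequencies with $|k|>R$ together contribute at most $2\sum_lJ_{1/R}(v_l)$. Hence
$$\omega_m^2\le N(R)/m+8R^{-2\beta}. \tag{11}$$
Letting $R\uparrow R_m$ gives $\omega_m\le3R_m^{-\beta}$.

Conversely, put $t=(2\pi R_m)^{-\beta}$ and
$$v(x)=t\,N(R_m)^{-1/2}\,(\cos2\pi k\cdot x,\ \sin2\pi k\cdot x)_{k\in\mathbb N_0^p,\ |k|\le R_m}.$$
Then $|v|\equiv t$, and $\int vv^\top d\mu\preceq I/m$ by orthogonality. By (4), $\sum_lJ_r(v_l)\le t^2\min\{1,(2\pi R_mr)^2\}\le r^{2\beta}$. Thus $\omega_m\ge t$.

*Step 2: the choices $U=0$ and $\nu=\mu$.* With $U=0$ and $h=2/(\pi\sqrt\tau R_m)$, the rank of $W$ is at most $N(R_m/2)$. So (1) is at most $C\omega_m^2$, which is all that the upper bounds use.

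For the lower bounds, repeat the proof of Lemma 5 with the periodic $v$ above, with $a=q=1$ and $\delta=t$, and with the heat semigroup of the torus. That semigroup also satisfies (4) and (F1). The field $\bar z_\gamma$ is now stationary, so $E\bar z_\gamma(x)^2\ge1/16$ for every $x$. We may therefore take $\xi_\gamma=\bar z_\gamma$ and $\nu=\mu$.

*Step 3: counting.* Counts of this kind appear in Kühn et al. (2016). Put $y=m^{1/(p+2\beta)}$. Since $N(R)\ge(R/\sqrt p)^p$, we always have $R_m\le y\sqrt p$.

Suppose $p\le\log m$, so that $y\ge e^{1/3}$. Since $\sum_jk_j\le\sqrt p\,|k|$,
$$N(s\sqrt p)\le\binom{p+\lfloor sp\rfloor}{p}\le\chi(s)^p,\qquad\chi(s)=(1+s)^{1+s}s^{-s}.$$
Here $\chi(0+)=1$ and $\chi(s)\le e(1+s)$. So there is an absolute $c>0$ such that $\chi(cy)\le y/1.1$ for all $y\ge e^{1/3}$, and $c^2p<1.1^p$ for all $p$. At $R=cy\sqrt p$ we get $R^{2\beta}N(R)\le m(c^2p)^\beta\,1.1^{-p}<m$. Hence $R_m\asymp y\sqrt p$.

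Suppose $p\ge\log m\ge1$, so that $R_m\le e\sqrt p$. For integers $1\le j\le p$,
$$\max\{2^j,(p/j)^j\}\le N(\sqrt j)\le\binom{p+j}{j}\le(2ep/j)^j.$$
Thus $\log\{j^\beta N(\sqrt j)\}\asymp j\log(ep/j)$. The function $j\log(ep/j)$ increases on $(0,p]$. Replacing $j$ by $sj$ with $s\le1$ multiplies it by at most $s\log(e/s)$. At $j_0=\log m/\log(ep/\log m)$ its value lies in $[\log m,2\log m]$. Together with $1\le R_m\le e\sqrt p$, these facts give $R_m^2\asymp\max\{1,j_0\}$.

Taking $m=n^2$ and applying Lemma 6 yields the stated formula.

*Step 4: Gaussian covariates.* The coordinatewise normal distribution function is a 1-Lipschitz bijection onto the open cube, and it sends $N(0,I_p)$ to the uniform law. So $\rho_m$ is at least its value for the cube.

The Hermite polynomials of degree $j$ have eigenvalue $j$. The argument for (11) therefore gives $\omega_m^2\le\binom{p+j}{j}/m+8j^{-\beta}$ for $j\ge1$. Take $j=\lfloor cj_0\rfloor$ with $c$ small. By Step 3, the first term is then at most $j^{-\beta}$. If $j=0$, use $\omega_m\le1$. ∎

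**Proof of Corollary 1.** By Theorem 4, statement 1 is equivalent to $\rho_{n^2}\to0$. By Step 3 above, it also implies $R_m\to\infty$ whenever $m\ge\sqrt n$. Theorems 1 and 3 now show that 1, 2 and 3 are equivalent.

Assume 1. Use half of the sample to fit $f_t$ and $f_c$ by least squares on the cosines with $|k|\le R:=R_{\lceil\sqrt n\rceil}/2$, truncating the fits to $[-1,1]$. The mean squared error of truncated least squares on an $N$-dimensional space is at most a constant times the sum of $N\log n/n$ and the squared approximation error (Györfi et al. 2002, Theorem 11.3). Here that sum is $O(n^{-1/2}\log n+R^{-2\beta})=o(1)$. By (C2), the difference $\tilde\Delta$ of the fits satisfies $\|\tilde\Delta-\Delta\|_\nu\to0$ in probability, uniformly.

Choose $\mathbf w$ to minimize the average of $\{\hat\Delta(\mathbf w)-\tilde\Delta\}^2$ over the other half. This is a quadratic in $\mathbf w$ with a fixed number of coefficients, each of conditional variance $O(1/n)$. Its difference from $\mathcal L(\mathbf w)$ thus tends to zero uniformly, which proves 4.

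Suppose that 1 fails. Along a subsequence, Lemma 7 holds with $\nu=\mu$ and a fixed $\theta\in(0,1/4]$. Add $(x_1-\frac12)/2$ to the treated outcomes under both priors. This leaves the total variation unchanged, and $f_t\in\mathcal F$ after clipping $x_1$ to $[0,1]$. Take the candidates $0$ and $\theta$, repeated if $K>2$. Then $\mathcal L(\mathbf w)=1/48+\theta^2w^2$, where $w$ is the weight on the wrong constant. For every rule, some law has $E\hat w\ge1/4$. So 4 fails. ∎

**Proof of Proposition 1.** An arm is empty with probability $2^{1-n}$, which we may ignore. Let $Z_i=X_i-(\frac12,\dots,\frac12)$, and let $W_{ij}$ be the pair weights. For coordinate $l$, the weight $\hat w_l$ on the wrong candidate is $a_l/b_l$ clipped to $[0,1]$, where
$$a_l=\sum_{i,j}W_{ij}Z_{il}(Z_{il}-Z_{jl})\le\tfrac12,\qquad b_l=\sum_{i,j}W_{ij}Z_{il}^2\le\tfrac14.$$
Hence $\hat w_l\ge2a_l$. Since the pair weights are nonnegative and sum to one,
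$$\sum_la_l\ge\min_{i\ne j}(|Z_i|^2-Z_i\cdot Z_j).$$
By Hoeffding's inequality and a union bound, this minimum has expectation at least $p/12-C\sqrt{p\log n}$. So the average of $E\hat w_l$ over $l$ is at least $1/6-o(1)$. ∎
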